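# Almost contractive projections on $L_p$ are almost clustering operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $1<p<\infty$, $p\neq2$, the projections of norm one on $L_p$ are the operators that take weighted averages over clusters. This paper shows that the description is stable. Every projection of norm at most $1+\varepsilon$ lies within $C\varepsilon^\alpha$ of such an operator in operator norm, with $C$ and $\alpha$ depending on $p$ only. The rank is arbitrary and may be infinite. Hence a subspace of $L_p$ that is complemented with constant close to one is almost isometric to an $L_p$ space. The clusters are built from non-negative membership functions, whose supports are made disjoint by enforcing orthogonality.

## 1 Introduction

Replacing each coordinate of a vector by the mean over its cluster defines a projection of norm one on $\ell_p^n$, for every $p$. When $p\ne2$ there are no other projections of norm one, up to weights and signs. We ask whether a projection of norm *close* to one must still come from a clustering.

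### 1.1 Historical background

Contractive projections were identified with weighted conditional expectations by Douglas (1965) for $p=1$, and by Ando (1966) and Tzafriri (1969) for the other finite $p\neq2$. Their ranges are isometric to $L_p$ spaces. Projections of larger norm behave very differently. Their ranges include Hilbert space, the spaces of Rosenthal (1970), and uncountably many other isomorphism types (Bourgain, Rosenthal and Schechtman, 1981). See Alspach and Odell (2001) and Randrianantoanina (2001) for surveys.

One half of the almost isometric theory is classical. By work of Dor (1975), Schechtman (1979) and Alspach (1983), an almost isometric copy of an $L_p$ space inside $L_p$ is the range of a projection of norm close to one. The converse is the problem studied here:

> Is the range of a projection of norm close to one on $L_p$ almost isometric, or at least isomorphic, to an $L_p$ space?

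Zippin (1981) gave a positive answer in $\ell_1^n$, uniformly in the dimension, and Alspach and Johnson (1983) took up the infinite-dimensional $L_1$ case. For $1<p<\infty$, $p\neq2$, compactness gives a positive answer in finite rank, with a threshold that depends on the rank. As far as we know, the question has remained open for all these exponents, both in infinite rank and uniformly over finite ranks.

### 1.2 Our contribution

We answer the question for all $1<p<\infty$, $p\ne2$. Theorem 1 approximates the projection itself, at a polynomial rate. Theorem 2 draws the consequences for subspaces, for $\mathcal L_p$ spaces and for matrices.

The clustering viewpoint comes from Chrétien and Guedj (2019). They encode a clustering by its averaging matrix $UU^t$, with $U$ on the non-negative part of the Stiefel manifold. They generate the non-negative factor as an approximate modulus of a signed latent variable, and they obtain disjoint supports from non-negativity and orthogonality. Parts of our proof resemble these last two moves. Moduli of vectors in the range give non-negative membership functions (Sections 4.5 and 4.6). Unlike partitions, these form a compact convex set, so minimax arguments and weak limits are available. Orthogonality then turns them into clusters (Section 4.7).

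Other ingredients have known origins. Lemma 4 is a change of density in the manner of Maurey (1974), Johnson and Jones (1978) and Rubio de Francia (1984). Resetting the error after each step of a long construction is a device of Kitaev (2024). The averaging in Section 4.8 follows Kazhdan (1982) and the self-correction of Blum, Luby and Rubinfeld (1993).

### 1.3 Notation

Throughout, $(\Omega,\mu)$ is $\sigma$-finite and scalars are real or complex. The exponent conjugate to $p$ is $q$. We use the bilinear pairing $\langle f,g\rangle=\int fg\,d\mu$ and the duality map $Jf=|f|^{t-2}\bar f$ on $L_t$. A bounded function is identified with the corresponding multiplication operator. We write $\mathbb O_{n,K,+}$ for the set of non-negative $n\times K$ matrices with orthonormal columns.

## 2 Non-negative factorisation of contractive projections

### 2.1 Model

Fix $1<p<\infty$, $p\neq2$. We are given a linear projection $P$ on $L_p(\mu)$, with range $V$, such that
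$$\|P\|\le1+\varepsilon,\qquad 0<\varepsilon\le1 .$$
No positivity or symmetry is assumed.

### 2.2 Ideal solution

For a sub-$\sigma$-algebra $\mathcal A$ and $u\in L_p$, let $\nu=|u|^p\mu$ and define the *clustering operator*
$$Q_{\mathcal A,u}f=u\;\mathbb E_\nu[\,f/u\mid\mathcal A\,].$$
It is a contractive projection onto $u\,L_p(\mathcal A,\nu)$, which is isometric to $L_p(\mathcal A,\nu)$. Its adjoint is the clustering operator $Q_{\mathcal A,Ju}$ on $L_q$.

On real $\ell_p^n$, the algebra $\mathcal A$ is a partition. Normalising $|u|^{p/2}$ on each block where it does not vanish identically gives the columns of a matrix $U\in\mathbb O_{n,K,+}$, and
$$Q_{ij}=e_ie_j\sum_{k=1}^K U_{ik}^{2/p}\,U_{jk}^{2/q},\qquad e_i\in\{\pm1\}.\tag{1}$$
For constant $u$, this is the matrix of cluster means $UU^t$.

### 2.3 A dimension-free error bound

**Theorem 1.** *There are $C,\alpha>0$, depending only on $p$, such that every projection $P$ on $L_p(\mu)$ with $\|P\|\le1+\varepsilon\le 2$ satisfies*
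$$\|P-Q_{\mathcal A,u}\|\le C\varepsilon^\alpha$$
*for some $\mathcal A$ and $u$.*

The bound is in operator norm, so it controls every cluster, however small. The algebra $\mathcal A$ may have no atoms.

Recall that $X$ is an $\mathcal L_{p,\lambda}$ space if each of its finite-dimensional subspaces lies in a subspace at Banach–Mazur distance at most $\lambda$ from some $\ell_p^k$.

**Theorem 2.** *There are $\varepsilon_0,C,\alpha>0$, depending only on $p$, such that the following hold for $\varepsilon\le\varepsilon_0$.*

1. *The range of a projection of norm at most $1+\varepsilon$ on $L_p(\mu)$ is $(1+C\varepsilon^\alpha)$-isomorphic to an $L_p$ space. If the rank is $K<\infty$, that space is $\ell_p^K$.*
2. *Every separable $\mathcal L_{p,1+\varepsilon}$ space is $(1+C\varepsilon^\alpha)$-isomorphic to an $L_p$ space.*
3. *A real matrix $T$ with $\|T\|\le1+\varepsilon$ and $\|T^2-T\|\le\varepsilon$ on $\ell_p^n$ is within $C\varepsilon^\alpha$ of a matrix of the form (1).*

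Thus a space that is not isomorphic to an $L_p$ space is never $(1+\varepsilon_0)$-complemented in $L_p$, whatever the embedding.

## 3 Two examples

On $\ell_p^3$, the range of a clustering operator of rank two is spanned by two disjointly supported vectors. The operator therefore fixes a coordinate vector. Recall also that projections at distance less than one have the same rank.

*The constants must degenerate as $p\to2$.* The orthogonal projection onto $\{x+y+z=0\}$ has norm tending to one as $p\to 2$. It moves each coordinate vector by at least $1/3$.

*The exponent cannot exceed $1/\max(p,q)$.* For $0<t<1$, the projection $(x,y,z)\mapsto(x,y,t(x+y))$ has norm $1+O(t^p)$ and moves each coordinate vector by at least $t$. Hence $\alpha\le1/p$, and $\alpha\le1/q$ by duality. We do not determine the best exponent.

## 4 Proof of Theorem 1

### 4.1 Conventions and classical tools

By duality we may assume $p>2$. We may also assume that $P\ne0$ and that $\varepsilon$ is below a threshold depending on $p$. Set
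$$r=\frac{p+2}2\in(2,p),\qquad s=\frac p{p-r},\qquad \gamma=\frac{20^{-r}}9 .$$
Thus $s$ is conjugate to $p/r$.

A quantity is *negligible*, written $o(1)$, if it is bounded by $C\varepsilon^\alpha$ with $C,\alpha>0$ depending only on $p$. We write $x\approx y$ if the norm of $x-y$ is negligible. When a hypothesis involves $\approx$, the constants in the conclusion depend on those in the hypothesis. Such implications are chained a bounded number of times, except in Sections 4.7 and 4.8, where the bounds are fixed explicitly. A projection is *almost contractive* if its norm is at most $1+o(1)$.

We use four classical facts.

**(F1) Uniform convexity.** Let $1<t<\infty$ and $\delta\le 1$. If $\|f\|_t=1$, $\|g\|_t\le1+\delta$ and $\operatorname{Re}\langle g,Jf\rangle\ge1-\delta$, then $\|g-f\|_t\le C_t\delta^{1/\max(2,t)}$.

**(F2) Mazur maps.** For $1\le a,b<\infty$, the map $f\mapsto f|f|^{a/b-1}$ from $L_a$ to $L_b$ is Hölder on bounded sets, uniformly in the measure. In particular, if $\sum_j\|g_j\|_r^r\le 1$ and $\sum_j\|h_j-g_j\|_r^r\approx0$, then $\sum_j|h_j|^r\approx\sum_j|g_j|^r$ in $L_1$.

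**(F3) Marcinkiewicz–Zygmund.** Since $2\le r\le p$, every operator $T$ on $L_p$ satisfies
$$\Big\|\big(\textstyle\sum_j|Tf_j|^r\big)^{1/r}\Big\|_p\le\|T\|\,\Big\|\big(\sum_j|f_j|^r\big)^{1/r}\Big\|_p .$$
(The dual inequality follows by averaging over stable random variables.) Also, complexifying an operator on a real $L_t$ preserves its norm.

**(F4) Ky Fan's lemma.** Let $\mathcal F$ be a convex set of convex lower semicontinuous real functions on a compact convex set. If each member of $\mathcal F$ is at most $\delta$ somewhere, then all members are at most $\delta$ at a common point.

### 4.2 Almost fixed vectors

**Lemma 3.** *Let $R,R'$ be almost contractive projections on $L_t$, $t\in\{p,r\}$, and let $\|f\|_t=1$.*

1. *The conditions $Rf\approx f$, $\operatorname{Re}\langle Rf,Jf\rangle\approx1$ and $R^*Jf\approx Jf$ are equivalent.*
2. *If $R'R\approx R$, then $RR'\approx R$.*
3. *Over the complex scalars, if $|h|=1$, $Rf\approx f$ and $R(hf)\approx hf$, then $R(\bar hf)\approx\bar hf$.*

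*Proof.* Part 1 is (F1), applied in $L_t$ and in its dual.

For part 2, write a unit vector in the range of $R^*$ as $Jg$. Part 1 gives $Rg\approx g$. Hence $R'g\approx g$, and so $R'^*Jg\approx Jg$. Thus $R'^*R^*\approx R^*$.

For part 3, let $0<\beta\le1/2$ and put $y_z=(1+\beta zh)f$ for $|z|=1$. Then $\frac12\le\|y_z\|\le\frac32$ and $Ry_z\approx y_z$, so $R^*Jy_z\approx Jy_z$ uniformly in $z$. With $dz$ the uniform probability on the circle, rotation invariance gives
$$\int\bar z\,Jy_z\,dz=c_\beta\,hJf,\qquad c_\beta=\int\bar z\,(1+\beta z)^{t/2-1}(1+\beta\bar z)^{t/2}dz=\Big(\frac t2-1\Big)\beta+O(\beta^3).$$
Since $t\ne2$, we can fix $\beta$, depending only on $t$, with $c_\beta\neq0$. Then $hJf=J(\bar hf)$ is almost fixed by $R^*$, and part 1 concludes. ∎

### 4.3 Admissible weights

Let $\theta=1-\sqrt\varepsilon$ and $\kappa=(1+\varepsilon)\theta^{-1/r}=1+o(1)$. A strictly positive $w\in L_s$ is *admissible* if
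$$\int|Pf|^rw\le\kappa^r\int|f|^rw\qquad\text{for all }f\in L_p .$$
Sums and positive multiples of admissible weights are admissible.

The subspace $w^{1/r}L_p$ is dense in $L_r$. Hence
$$P_w(w^{1/r}f)=w^{1/r}Pf$$
defines a projection $P_w$ on $L_r(\mu)$ of norm at most $\kappa$. Its range is the closure of $w^{1/r}V$.

**Lemma 4.** *For every $v\ge0$ with $\|v\|_s=1$, there is an admissible $w$ with $\|w\|_s\le1+\varepsilon$ and*
$$\int|f|^rv\le(1+r\sqrt\varepsilon)\int|f|^rw\qquad\text{for all }f\in V.\tag{2}$$

*Proof.* Let $B$ be the weakly compact convex set of non-negative functions of $L_s$ norm at most $1+\varepsilon$. Choose a strictly positive $v_0\in B$ with $v_0\ge v$.

Suppose $v_n\in B$ is given. For any finite family $(f_j)$, Hölder's inequality and (F3) give
$$\int\sum_j|Pf_j|^rv_n\le(1+\varepsilon)^r\max_{v'\in B}\int\sum_j|f_j|^rv' .$$
By (F4), a single $v_{n+1}\in B$ satisfies $\int|Pf|^rv_n\le(1+\varepsilon)^r\int|f|^rv_{n+1}$ for all $f\in L_p$.

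Then $w=(1-\theta)\sum_{n\ge0}\theta^nv_n$ belongs to $B$ and is admissible. For $f\in V$ we have $\int|f|^rv_n\ge(1+\varepsilon)^{-rn}\int|f|^rv$. This gives (2), because
$$\frac{1-\theta}{1-\theta(1+\varepsilon)^{-r}}\ge\frac1{1+r\sqrt\varepsilon}.\qquad∎$$

### 4.4 Independence of the weight

**Lemma 5.** *For all admissible $w,w'$, we have $P_w\approx P_{w'}$.*

*Proof.* As $t\downarrow0$, we have $(w+tw')^{1/r}f\to w^{1/r}f$ in $L_r$ for each $f\in L_p$. By uniform boundedness, $P_{w+tw'}\to P_w$ strongly, and likewise $P_{tw+w'}\to P_{w'}$. It therefore suffices to treat weights for which $a=(w'/w)^{1/r}$ and $1/a$ are bounded, with an estimate independent of these bounds. We may also complexify.

The function $T(z)=a^zP_wa^{-z}$ is entire, takes projections as values, and is bounded on the strip $0\le\operatorname{Re}z\le1$. We have $T(0)=P_w$ and $T(1)=P_{w'}$. Since $a^{it}$ is an isometry, the three lines theorem gives $\|T(z)\|\le\kappa$ on the strip.

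Fix $0<\tau\le1/2$ and a unit vector $f$ in the range of $T(\tau)$. The function
$$H(z)=\kappa-\operatorname{Re}\langle T(z)f,Jf\rangle$$
is bounded, harmonic and non-negative on the strip, and $H(\tau)=\kappa-1$. The Poisson kernel of the left boundary line at $\tau$ is
$$\frac{\sin\pi\tau}{2(\cosh\pi t-\cos\pi\tau)},$$
which is at least $c/\tau$ for $|t|\le2\tau$, with $c>0$ absolute. Hence
$$\frac1\tau\int_0^\tau\big(H(it)+H(2it)\big)\,dt\le C(\kappa-1).$$
Choose $t$ at which the integrand is at most this bound. By Lemma 3(1), both $a^{-it}f$ and $a^{-2it}f$ are almost fixed by $P_w$. Lemma 3(3), applied to $a^{-it}f$ with $h=a^{-it}$, gives $P_wf\approx f$.

Thus $T(0)T(\tau)\approx T(\tau)$, and Lemma 3(2) gives $T(\tau)T(0)\approx T(\tau)$. The difference $X_\tau=T(0)-T(\tau)$ therefore satisfies $X_\tau^2\approx X_\tau$. In particular,
$$\|X_\tau\|\le\|X_\tau\|^2+\delta$$
for a negligible $\delta<1/4$ independent of $\tau$. The norm $\|X_\tau\|$ is continuous in $\tau$, vanishes at $0$, and cannot equal $1/2$. Hence $\|X_{1/2}\|\le2\delta$. Exchanging $w$ and $w'$ gives the same bound for $T(1)-T(1/2)$. ∎

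From now on, fix an admissible $w_0$, put $R=P_{w_0}$, and let $W\subset L_r$ be the range of $R$.

### 4.5 Moduli are almost admissible

Let $\mathcal C$ be the convex cone of finite sums $\sum_j|g_j|^r$ with $g_j\in W$. Let $\mathcal D$ be the set of its elements of integral one. Let $Mf=f|f|^{p/r-1}$ be the Mazur map from $L_p$ to $L_r$.

**Lemma 6.**

1. *For each $\rho\in\mathcal D$ there is an admissible $w$ with $w\approx\rho^{1/s}$ in $L_s$.*
2. *Let $\|f\|_p=1$. If $f\in V$, then $RMf\approx Mf$. If $Mf\in W$, then $Pf\approx f$.*

*Proof.* For part 1, write $\rho=\sum_j|g_j|^r$ and apply Lemma 4 to $v=\rho^{1/s}$. Put $m=\min(v/w,2)$. By (2) and density,
$$\int|h|^rm\le(1+o(1))\|h\|_r^r$$
for every $h$ in the range of $P_w$. Apply this to $h_j=P_wg_j$, noting that $\|h_j-g_j\|\le\|P_w-R\|\,\|g_j\|$. Lemma 5 and (F2) yield $\int\rho m\le1+o(1)$.

Since $\min(1/x,2)\ge2-x$ for $x>0$, we obtain $\int w\rho^{1-1/s}\ge1-o(1)$. Now (F1) in $L_s$ gives $w\approx\rho^{1/s}$.

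For part 2, in both cases there is an admissible $w\approx|f|^{p-r}$ in $L_s$. If $Mf\in W$, this is part 1. If $f\in V$, Lemma 4 with $v=|f|^{p-r}$ gives $\int|f|^rw\ge1-o(1)$, and (F1) applies.

It follows that $w^{1/r}\approx|f|^{p/r-1}$ in $L_{rs}$. By Hölder's inequality and Lemma 5,
$$RMf\approx P_w(w^{1/r}f)=w^{1/r}Pf\approx|f|^{p/r-1}Pf\qquad\text{in }L_r .$$
Hence $\langle RMf,JMf\rangle\approx\langle Pf,Jf\rangle$, and Lemma 3(1) concludes. ∎

### 4.6 Non-negative memberships

For $\phi\in L_\infty$, define
$$c(\phi)=\|\phi R-R\phi\|,\qquad N(\phi)=\sup_{\rho\in\mathcal D}\int|\phi|\rho .$$
Both are weak\* lower semicontinuous seminorms. We write $N(E)$ for $N(1_E)$. A *membership* is a measurable function with values in $[0,1]$. For functions bounded by one in modulus, $c(\phi\psi)\le c(\phi)+c(\psi)$.

**Lemma 7.** *Let $\psi$ be a membership with $c(\psi)\approx0$.*

1. *For each fixed Hölder function $F$ on $[0,1]$, we have $c(F\circ\psi)\approx0$.*
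2. *For each $\rho\in\mathcal D$ there is $\rho'\in\mathcal C$ with $\rho'\approx\psi\rho$ in $L_1$.*
3. *If $N(\{\psi>0\})\le1/2$, then $N(\psi)\approx0$.*

*Moreover:*

4. *Any $\phi$ with $|\phi|\le2$ and $N(\phi)\approx0$ has $c(\phi)\approx0$.*

*Proof.* (1) Differentiating $e^{it\psi}Re^{-it\psi}$, after complexification if needed, gives $c(e^{it\psi})\le|t|c(\psi)$. Approximate the even $2$-periodic extension of $F$ by its $n$-th Fejér mean. This gives $c(F\circ\psi)\le Cn^{-\beta}+Cn^2c(\psi)$ for some $\beta>0$. Optimise over $n$.

(2) If $\rho=\sum_j|g_j|^r$, take $\rho'=\sum_j|R(\psi^{1/r}g_j)|^r$ and use part 1 and (F2).

(3) With $\rho'$ as in part 2,
$$\int\psi\rho\approx\int_{\{\psi>0\}}\rho'\le\frac12\int\rho'\approx\frac12\int\psi\rho .$$

(4) For a unit vector $g\in W$ we have $\|\phi g\|_r^r\le2^{r-1}N(\phi)$, so $\phi R\approx0$. By Lemma 3(1) and (F2), every unit vector in the range of $R^*$ is at negligible distance from $Jg$ for some unit $g\in W$. Since $|Jg|^{r/(r-1)}=|g|^r$, we also get $\phi R^*\approx0$, that is, $R\phi\approx0$. ∎

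For admissible $w_1,w_2$, the function $y=(w_1/(w_1+w_2))^{1/r}$ satisfies $yP_{w_1+w_2}=P_{w_1}y$. Lemma 5 gives $c(y)\approx0$. The membership
$$\frac{w_1^s}{w_1^s+w_2^s}=\frac{y^{rs}}{y^{rs}+(1-y^r)^s}\tag{3}$$
is a fixed Lipschitz function of $y$. By Lemma 7(1), we can **fix** a negligible $\eta$ such that every function (3) belongs to
$$\mathcal K=\{\phi:\ 0\le\phi\le1,\ c(\phi)\le\eta\}.$$
This set is convex and weak\* compact.

**Lemma 8.**

1. *If $\rho_1,\rho_2\in\mathcal C$ have integrals at most $2$, some $\phi\in\mathcal K$ satisfies $\phi\,(\rho_1+\rho_2)\approx\rho_1$ in $L_1$.*
2. *If $\psi$ is a membership with $c(\psi)\approx0$, some $\phi\in\mathcal K$ satisfies $N(\phi-\psi)\approx0$.*

Part 2 brings the commutator back to the fixed level $\eta$, whatever negligible bound it had before.

*Proof.* (1) By Lemma 6(1), scaling and (F2), there are admissible $w_i$ with $w_i^s\approx\rho_i$ in $L_1$. If $\rho_i=0$, take a small multiple of $w_0$. The function $\phi$ given by (3) satisfies
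$$\phi\,(\rho_1+\rho_2)-\rho_1=\phi\,(\rho_2-w_2^s)-(1-\phi)(\rho_1-w_1^s).$$

(2) Given $\rho\in\mathcal D$, Lemma 7(2) provides $\rho_1\approx\psi\rho$ and $\rho_2\approx(1-\psi)\rho$ in $\mathcal C$. Part 1 gives $\phi\in\mathcal K$ with $\int|\phi-\psi|\rho\approx0$, with a bound independent of $\rho$. Since $\mathcal D$ is convex, (F4) gives one $\phi\in\mathcal K$ that works for all $\rho$. ∎

### 4.7 From orthogonality to disjoint supports

**Lemma 9.** *For every $\phi\in\mathcal K$ there is a set $A$ with $c(1_A)\approx0$ and*
$$N\big(A\cap\{\phi\le\tfrac12-\gamma\}\big)\approx0,\qquad N\big(A^c\cap\{\phi\ge\tfrac12+\gamma\}\big)\approx0 .$$

*Proof.* Let $F_{a,b}$ be the continuous function that equals $0$ on $[0,a]$, equals $1$ on $[b,1]$, and is affine in between. Put $\phi_0=F_{1/2-\gamma,1/2+\gamma}\circ\phi$. By Lemmas 7(1) and 8(2), choose successively $\phi_{n+1}\in\mathcal K$ with
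$$N(\phi_{n+1}-F_{1/3,2/3}\circ\phi_n)\le\delta_1 .$$
The negligible bound $\delta_1$ is independent of $n$, because $c(\phi_n)\le\eta$ for all $n\ge1$.

For $m>n\ge0$, let
$$E_{m,n}=\{\phi_m>\tfrac1{12},\ \phi_n<\tfrac13\},\qquad E'_{m,n}=\{\phi_m\ge\tfrac16,\ \phi_n\le\tfrac14\}.$$
The membership $(F_{1/12,1/6}\circ\phi_m)(1-F_{1/4,1/3}\circ\phi_n)$ equals one on $E'_{m,n}$ and vanishes off $E_{m,n}$. Its commutator is negligible, uniformly in $m,n$. Lemma 7(3) therefore gives a negligible $\delta_2$, independent of $m,n$, such that
$$N(E_{m,n})\le\tfrac12\quad\Longrightarrow\quad N(E'_{m,n})\le\delta_2 .\tag{4}$$

We prove $N(E'_{m,n})\le\delta_2$ by induction on $m-n$. First, $N(E_{n+1,n})\le12\delta_1$, which settles $m=n+1$.

Let $m\ge n+2$. A point of $E_{m,n}$ outside $E_{m,m-1}\cup E_{n+1,n}$ has $\phi_{m-1}\ge1/3$ and $\phi_{n+1}\le1/12$. This is impossible if $m=n+2$, and otherwise places the point in $E'_{m-1,n+1}$. Hence $N(E_{m,n})\le24\delta_1+\delta_2\le1/2$, and (4) closes the induction.

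The same argument applied to $1-\phi_n$ gives
$$N(\{\phi_m\le\tfrac56,\ \phi_n\ge\tfrac34\})\le\delta_2\qquad(m>n).$$

Put $\psi_n=F_{1/6,1/4}\circ\phi_n$. For all $\rho\in\mathcal D$ and $m>n$, these bounds imply
$$\int\psi_m(1-\psi_n)\rho\le\delta_2,\qquad\int_{\{\phi_0=0\}}\psi_m\rho\le\delta_2,\qquad\int_{\{\phi_0=1\}}(1-\psi_m)\rho\le\delta_2 .$$
Let $\psi$ be the weak\* limit of $(\psi_n)$ along a free ultrafilter. Then $c(\psi)\approx0$, and the last two inequalities hold for $\psi$. Taking the limit in the first inequality, in $m$ and then in $n$, gives
$$N\big(\psi(1-\psi)\big)\le\delta_2 .$$

So the non-negative functions $\psi$ and $1-\psi$ are almost orthogonal for every density in $\mathcal D$. With $A=\{\psi>1/2\}$ we have $|1_A-\psi|\le2\psi(1-\psi)$. Thus $N(1_A-\psi)\approx0$, and Lemma 7(4) gives $c(1_A)\approx0$. ∎

### 4.8 Combining the clusters

**Proposition 10.** *There are a projection $R'\approx R$ and a $\sigma$-algebra $\mathcal A$ such that $R'$ commutes with $1_B$ for all $B\in\mathcal A$, and the set in Lemma 9 can always be chosen in $\mathcal A$.*

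*Proof.* A *sign* is a measurable function with values $\pm1$. **Fix** a negligible $\eta'$ that bounds $c(2\cdot1_A-1)$ for all sets $A$ produced by Lemma 9. Let $\mathcal S$ be the set of signs $\chi$ with $c(\chi)\le\eta'$. The pseudometric $d(\chi,\chi')=N(\{\chi\ne\chi'\})$ is invariant under multiplication by signs.

*A group of signs.* There is a negligible $\delta<1/20$ such that, for all $\chi,\chi'\in\mathcal S$:

- either $d(\chi,\chi')\le\delta$ or $d(\chi,\chi')>1/2$;
- some $\chi''\in\mathcal S$ satisfies $d(\chi'',\chi\chi')\le\delta$.

The first assertion is Lemma 7(3) applied to $(1-\chi\chi')/2$. For the second, apply Lemma 8(2) to $\psi=(1+\chi\chi')/2$, and then Lemma 9 to the resulting $\phi\in\mathcal K$. We have $1_A=\psi$ outside $\{|\phi-\psi|\ge1/4\}$ and the two exceptional sets of Lemma 9. So $\chi''=2\cdot1_A-1$ works.

It follows that $d\le\delta$ is an equivalence relation on $\mathcal S$. On the quotient $G$, put $[\chi][\chi']=[\chi'']$. Different choices of representatives give results within $4\delta<1/2$ of each other, and so do the two bracketings of a triple product. Hence $G$ is an abelian group in which every element is its own inverse. Choose representatives $\chi_\sigma$, $\sigma\in G$. They satisfy $d(\chi_{\sigma\tau},\chi_\sigma\chi_\tau)\le2\delta$.

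*Exact representatives.* Let $\operatorname{Av}$ be an invariant mean on the abelian group $G$, applied to bounded families in $L_\infty$ in the weak\* sense. It preserves inequalities, and $N(\operatorname{Av}_\tau h_\tau)\le\sup_\tau N(h_\tau)$. Define
$$k_\sigma=\operatorname{Av}_\tau(\chi_{\sigma\tau}\chi_\tau),\qquad b_\sigma=1-|k_\sigma|,\qquad b=\operatorname{Av}_\sigma b_\sigma .$$
Then $N(k_\sigma-\chi_\sigma)\le4\delta$. Since $0\le b_\sigma\le|k_\sigma-\chi_\sigma|$, also $N(b)\le4\delta$.

For $e,e',x,y,z\in\{\pm1\}$ we have $1-ee'xz\le(1-exy)+(1-e'yz)$. Substitute $x=\chi_{\sigma\sigma'\tau}$, $y=\chi_{\sigma'\tau}$, $z=\chi_\tau$ and average over $\tau$. For all four choices of $(e,e')$, almost everywhere,
$$1-ee'k_{\sigma\sigma'}\le(1-ek_\sigma)+(1-e'k_{\sigma'}).$$
With the convention $\operatorname{sgn}0=1$, this gives
$$b_{\sigma\sigma'}\le1-\operatorname{sgn}(k_\sigma)\operatorname{sgn}(k_{\sigma'})\,k_{\sigma\sigma'}\le b_\sigma+b_{\sigma'} .\tag{5}$$
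In particular $b_\sigma\le b_{\sigma\tau}+b_\tau$, and averaging over $\tau$ yields $b_\sigma\le2b$.

Define $\pi_\sigma=\operatorname{sgn}k_\sigma$ on $\{b<1/4\}$ and $\pi_\sigma=1$ elsewhere. On $\{b<1/4\}$ the right side of (5) is less than one. Hence $\pi_{\sigma\sigma'}=\pi_\sigma\pi_{\sigma'}$ holds exactly in $L_\infty$. Moreover,
$$|\pi_\sigma-\chi_\sigma|\le2|k_\sigma-\chi_\sigma|+8b .$$
So $N(\pi_\sigma-\chi_\sigma)\approx0$, and $c(\pi_\sigma)\approx0$ by Lemma 7(4), uniformly in $\sigma$.

*Averaging the projection.* Let $\bar R=\operatorname{Av}_\sigma(\pi_\sigma R\pi_\sigma)$ in the weak operator sense, which is defined because $L_r$ is reflexive. Then $\bar R\approx R$, and $\bar R$ commutes with every $\pi_\sigma$. Since $\bar R^2\approx\bar R$, the binomial series defines
$$R'=\tfrac12\Big(I+(2\bar R-I)\big(I+4(\bar R^2-\bar R)\big)^{-1/2}\Big).\tag{6}$$
This is a projection, it commutes with every $\pi_\sigma$, and $R'\approx R$.

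The sets $B$ for which $1_B$ commutes with $R'$ form a $\sigma$-algebra $\mathcal A$. If $A$ comes from Lemma 9 and $\sigma$ is the class of $2\cdot1_A-1$, then $B=\{\pi_\sigma=1\}$ lies in $\mathcal A$ and $N(A\triangle B)\approx0$. ∎

### 4.9 Assembling the elements

Let $W'$ be the range of $R'$. It is closed and stable under multiplication by bounded $\mathcal A$-measurable functions. For $f\in L_r$, let $\nu_f$ be the restriction of $|f|^r\mu$ to $\mathcal A$.

**Step 1.** *If $f,g\in W'$ and $\nu_f=\nu_g$, then*
$$\big\||f|-|g|\big\|_r\le\tfrac1{20}\|f\|_r .\tag{7}$$

Assume $\|f\|_r=1$, and put $\rho=|f|^r+|g|^r$ and $\Delta=|f|^r-|g|^r$. The elements $|Rf|^r$ and $|Rg|^r$ of $\mathcal C$ are at negligible $L_1$ distance from $|f|^r$ and $|g|^r$. Hence $\int_E\rho\approx0$ whenever $N(E)\approx0$, and Lemma 8(1) gives $\phi\in\mathcal K$ with $(2\phi-1)\rho\approx\Delta$ in $L_1$.

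Take $B\in\mathcal A$ associated with $\phi$ by Proposition 10. Outside the two exceptional sets,
$$(2\cdot1_B-1)(2\phi-1)\ge|2\phi-1|-4\gamma .$$
Since $\nu_f=\nu_g$ and $\int\rho=2$,
$$0=\int(2\cdot1_B-1)\Delta\ge\|\Delta\|_1-8\gamma-o(1).$$
For small $\varepsilon$, therefore, $\||f|-|g|\|_r^r\le\|\Delta\|_1\le9\gamma=20^{-r}$.

**Step 2.** *$W'$ is the range of a clustering operator.*

There is $u\in W'$ with $\nu_g\ll\nu_u$ for all $g\in W'$. To see this, fix a probability $\mu_0$ equivalent to $\mu$, and let $S_g\in\mathcal A$ be the set where the density of $\nu_g$ with respect to $\mu_0|_{\mathcal A}$ is positive. Choose unit vectors $g_n\in W'$ that maximise $\mu_0(\bigcup_nS_{g_n})$, and take
$$u=\sum_n2^{-n}g_n1_{S_{g_n}\setminus\bigcup_{k<n}S_{g_k}} .$$

The range of $Q_{\mathcal A,u}$, acting on $L_r$, is contained in $W'$. Suppose the inclusion is strict. Then there is a unit vector $g\in W'$ with $Q_{\mathcal A,u}g=0$. The vector $f=(d\nu_g/d\nu_u)^{1/r}u$ lies in $W'$ and satisfies $\nu_f=\nu_g$. Also,
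$$\int\xi\,g\,Jf\,d\mu=0\qquad\text{for all bounded $\mathcal A$-measurable }\xi.\tag{8}$$

Let $\zeta$ range over $\{\pm1\}$ in the real case and over $\{\pm1,\pm i\}$ in the complex case. Minkowski's inequality gives $\nu_{f+\zeta g}\le2^r\nu_f$. So $\nu_{f+\zeta g}=\nu_{m_\zeta f}$ for an $\mathcal A$-measurable $m_\zeta$ with $0\le m_\zeta\le2$. By (7) and Hölder's inequality,
$$\big\||f+\zeta g|^2-m_\zeta^2|f|^2\big\|_{r/2}\le\tfrac2{20}\cdot4=\tfrac25 .$$

Use the polarisation identity $g\bar f=\frac14\sum_\zeta\bar\zeta\,|f+\zeta g|^2$ and multiply by $|f|^{r-2}$. With $m=\frac14\sum_\zeta\bar\zeta m_\zeta^2$, we obtain
$$\big\|g\,Jf-m|f|^r\big\|_1\le\tfrac25 .$$
Taking for $\xi$ in (8) the conjugate phase of $m$ gives $\int|m||f|^r\le2/5$. Hence $\int|g||f|^{r-1}\le4/5$. But (7) gives $\int|g||f|^{r-1}\ge19/20$, a contradiction. Therefore $W'=u\,L_r(\mathcal A,\nu_u)$.

**Step 3.** *Return to $L_p$.*

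Let $Q=Q_{\mathcal A,M^{-1}u}$, acting on $L_p$. The Mazur map $M$ carries the unit sphere of the range of $Q$ onto the unit sphere of $W'$.

Since $R'\approx R$, the unit spheres of $W'$ and $W$ are at negligible Hausdorff distance. By Lemma 6(2) and (F2), the same holds for the unit sphere of $W$ and the image under $M$ of the unit sphere of $V$. Applying $M^{-1}$ and (F2), the unit spheres of $V$ and of the range of $Q$ are at negligible Hausdorff distance.

Thus $QP\approx P$ and $PQ\approx Q$. By Lemma 3(2), the first relation implies $PQ\approx P$. Hence $P\approx Q$, which is Theorem 1. ∎

## 5 Proof of Theorem 2

### 5.1 Complemented subspaces

Take $Q$ from Theorem 1 and put $S=QP+(I-Q)(I-P)$. Then $SP=QS$ and $S-I=(2Q-I)(P-Q)$, so $\|S-I\|\le3\|P-Q\|$. For small $\varepsilon$, the operator $S$ is invertible and maps $V$ onto the range of $Q$, which is isometric to $L_p(\mathcal A,\nu)$.

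### 5.2 $\mathcal L_p$ spaces

Let $X$ be a separable $\mathcal L_{p,1+\varepsilon}$ space. Choose increasing finite-dimensional subspaces $E_n$ with dense union, and isomorphisms $A_n:E_n\to\ell_p^{k_n}$ with $\|A_n\|\le1$ and $\|A_n^{-1}\|\le1+\varepsilon$.

An ultraproduct $Y$ of the spaces $\ell_p^{k_n}$ is an $L_p$ space, and the $A_n$ induce an embedding $A:X\to Y$ of norm at most one. In particular $X$ is reflexive. The weak limit of $A_n^{-1}y_n$ along the ultrafilter then defines $B:Y\to X$ with $\|B\|\le1+\varepsilon$ and $BA=I$.

Let $Y_0$ be a separable closed sublattice of $Y$ containing $AX$. It is an $L_p$ space over a $\sigma$-finite measure, and $AB$ projects it onto $AX$ with norm at most $1+\varepsilon$. Part 1 applies.

### 5.3 Matrices

Formula (6), with $T$ in place of $\bar R$, gives a projection within $O(\varepsilon)$ of $T$. Its norm is $1+O(\varepsilon)$. Theorem 1 and formula (1) finish the proof. ∎
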